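# An Area Law, Sharp up to Logarithms, for Decoupled Learning with Quantum Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training is solvable when each sample can be learned without disturbing the others. Wang and Liu proved such a scalar law for gradient flow on quantum signal processing (QSP) with $M$ uniformly random initial phases and up to about $M^{1/3}$ equally spaced inputs. We determine, up to powers of $\log M$, how many inputs can obey this law in an arbitrary domain of fixed dimension, with the coordinates uploaded cyclically. The answer is a two-dimensional Hausdorff content. The full interval holds about $\sqrt M$ inputs, while a cube of side $r$ holds about $1+Mr^2$ in every dimension from two upward. When $n$ inputs in such a cube exceed this bound by a sufficiently large power of $\log M$, fitting random labels takes at least $n/\mathrm{polylog}\,M$ times the scalar time scale. We also construct two data sets with the same size, the same spacing, and asymptotically the same diagonal mean kernel, only one of which obeys the law.

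## Introduction

A model with many parameters can correct its samples separately until they compete for the same directions in parameter space. The neural tangent kernel measures this competition, and in the lazy regime its initial value decides the outcome [1,2]. Its quantum counterpart can change during training [3]. Convergence results for quantum neural networks therefore often rely on many qubits and a nearly constant kernel [4,5], or assume a spectral bound on the evolving kernel [6].

Quantum signal processing (QSP) [7], viewed as a single-qubit re-uploading model [8], needs neither assumption. Wang and Liu [9] showed that gradient flow from $M$ random phases reduces to independent scalar equations on a one-dimensional grid of $n$ inputs, provided $n^{3/2}(1+\log n)\ll\sqrt M$. Their numerics place the crossover near $n\sim\sqrt M$, where the spacing matches the correlation length of the mean kernel. They left open what happens for irregular and higher-dimensional data, and how much of the reduction is due to this locality.

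Related work treats other aspects of these circuits. Random re-uploading models suppress high frequencies [10], and their stalls on dense univariate data have been linked to the choice of QSP roots [11]. For a different multivariate architecture, convergence to zero loss is known under a Jacobian condition along the trajectory [12]. Generalization bounds based on gate counts [13] do not depend on where the inputs lie.

Two obstacles stand in the way of a general answer. To prove decoupling for many samples, one must control all their features together while those features rotate by finite angles. To disprove it, a degenerate initial kernel is not enough, because training might create the missing features.

We overcome both by dividing the circuit into dyadic blocks of layers. For any fixed input dimension, we prove that a small inverse-square potential implies the scalar law. We then bound the complexity of all circuits that gradient flow can reach in a given time. For the largest admissible data set in a domain, the two results agree up to logarithms. That size scales as an area, even in dimensions where the mean kernel suggests a volume.

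## Multivariate QSP as a learning model

Fix $D\ge1$ and take inputs $\theta=(\theta^1,\dots,\theta^D)\in\mathcal Q=[0,\pi/2)^D$. Layer $j$ reads the coordinate $[j]\equiv j\pmod D$, a cyclic instance of multivariable QSP [14]:

$$
U(\theta,\phi)=e^{i\phi_0Z}\prod_{j=1}^{d}e^{i\theta^{[j]}X}e^{i\phi_jZ},\qquad g(\theta,\phi)=\operatorname{Re}\langle0|U(\theta,\phi)|0\rangle. \tag{1}
$$

For $D=1$ and $x=\cos\theta$, this is the model of Ref. [9]. The $M=d+1$ phases start independent and uniform on $[0,2\pi)$.

Given inputs $\mathcal X=(\theta_a)_{a\le n}$ and labels $f_a\in[-1,1]$, put $g_a=g(\theta_a,\phi)$ and $L=(2n)^{-1}\sum_a(g_a-f_a)^2$. The phases follow $\dot\phi=-\nabla L$, and the tangent kernel is $K_{ab}=\nabla g_a\cdot\nabla g_b$. In the rescaled time $\tau=Mt/(3n)$, the scalar flow and its error are

$$
\bar g_a'=-(1-\bar g_a^2)(\bar g_a-f_a),\quad \bar g_a(0)=g_a(0),\qquad 
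\epsilon_T=\sup_{\tau\le T}\Big[\frac1n\sum_a(g_a-\bar g_a)^2\Big]^{1/2}. \tag{2}
$$

A sequence of input sets *obeys the scalar law* if $\epsilon_T\to0$ in probability as $M\to\infty$, for every finite $T$ and every deterministic choice of labels.

We write $h=\lceil\log_2M\rceil+1$. Constants $c,C>0$ depend only on $D$, and $C_T$ also depends on $T$. Throughout, $M$ is sufficiently large in terms of $D$.

## Potential and content of quantum data

The two-copy calculation of Ref. [9] extends to Eq. (1) (End Matter):

$$
\mathbb EK_{ab}(0)=\frac M4\Big[\prod_{j=1}^d\cos(\theta_a^{[j]}-\theta_b^{[j]})+\prod_{j=1}^d\cos(\theta_a^{[j]}+\theta_b^{[j]})\Big]. \tag{3}
$$

Its width is $M^{-1/2}$ in each direction. A cube of side $r$ thus contains $(Mr^2)^{D/2}$ correlation volumes. For $D\ge3$, this count overestimates the number of samples that decouple.

Two other quantities give the correct count. Use the periodic distance $|\theta-\theta'|=\max_\mu\operatorname{dist}(\theta^\mu-\theta'^\mu,\tfrac\pi2\mathbb Z)$, so that $|\theta|$ is the distance to the nearest corner of $\mathcal Q$. The *potential* of an input set is

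$$
V(\mathcal X)=\max_a\Big[\frac1{|\theta_a|^2}+\sum_{b\ne a}\frac1{|\theta_a-\theta_b|^2}\Big]\ \ge n. \tag{4}
$$

For $q\ge1$, the *content* of a nonempty set $\Omega\subset\mathcal Q$ is an infimum over finite covers,

$$
\mathcal C_q(\Omega)=\inf_{\Omega\subset\bigcup_i\Omega_i}\sum_i\big[q+M(\operatorname{diam}\Omega_i)^2\big],\qquad \mathcal C=\mathcal C_1. \tag{5}
$$

Thus $\mathcal C$ is a two-dimensional Hausdorff content, measured in cells of side $M^{-1/2}$. An axis-parallel cube of side $r$ and dimension $1\le D'\le D$ has

$$
\mathcal C\asymp1+(Mr^2)^{\min(D',2)/2}. \tag{6}
$$

## Provable decoupling at small potential

**Decoupling theorem.—** *If $V(\mathcal X)h^3/M\to0$, the inputs obey the scalar law. Moreover, $\epsilon_\infty\to0$ in probability, and $\lim_{T\to\infty}\limsup_{M}\mathbb EL(\tau=T)=0$.*

*More generally, split the inputs into $\kappa$ classes, the first of which contains at least $(1-\eta)n$ of them. Suppose that each class has potential at most $\lambda M/h^3$, where $\lambda\le1$. With probability at least $1-\kappa M^{-2}$, simultaneously for all labels and all finite $T$,*

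$$
\epsilon_T^2\le C_T\,\kappa^2\big(\lambda^{1/3}+\eta^{1/2}\big). \tag{7}
$$

*All the limits above hold whenever $\kappa^2(\lambda^{1/3}+\eta^{1/2})\to0$.*

On the grid of Ref. [9], $V\le Cn^2$, so $n^2\log^3M\ll M$ suffices. The version with classes covers independent uniform inputs in $\mathcal Q$ whenever $n\le M^{\min(D,2)/2}/h^{17}$. For $D\ge2$, one randomly initialized qubit therefore fits arbitrary labels on almost as many random inputs as it has phases, to any fixed mean-squared accuracy.

We sketch the mechanism here and prove the theorem in the Supplemental Material. (i) A martingale decomposition shows that the initial features of all inputs are jointly isotropic on every block much longer than $hV$. (ii) This near-orthogonality makes the inputs share the phase displacement. On a short block, most inputs see little of it, which removes the factor $\sqrt n$ lost in Ref. [9]. (iii) The remaining inputs may be strongly deformed, but their rotations and residuals are bounded. A single estimate between $\ell^\infty$ and $\ell^1$ therefore covers all inputs.

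**Diagonal closure.—** The second conclusion of Ref. [9] needs no sparsity. *For every training set, every $\theta\ne0$, and $1\le t_*\le M$,*

$$
\mathbb E\sup_{t\le t_*}\Big|\frac{3K(\theta,\theta)}M-\big(1-g(\theta)^2\big)\Big|\le\frac C{|\theta|}\Big(\frac{t_*}M\Big)^{1/6}. \tag{8}
$$

## Obstruction at higher density and the area law

Let $y_a=\pm1$ be independent fair signs, independent of the initial phases. By *random labels* we mean $f_a=y_a/2$.

**Obstruction theorem.—** *For every input set, every $q\ge1$, and every $\beta\ge0$,*

$$
\mathbb E\sup_{M\|\Delta\|^2\le\beta}\Big|\frac1n\sum_ay_a\,g(\theta_a,\phi(0)+\Delta)\Big|\le C\sqrt{\frac{h^{D+6}}n\Big[\mathcal C_q(\mathcal X)+\frac\beta q\Big]}+\frac CM. \tag{9}
$$

Up to rescaled time $T$, gradient flow stays in this ball with $\beta=6nT$. The bound applies to the full nonlinear circuit, so it accounts for every feature created by training. Complexities of balls around an initialization have been used in a similar way for wide classical networks [15].

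The exponent two comes from diffusion. Changing the input by $r$ perturbs each layer about a random axis, so the perturbation needs $r^{-2}$ layers to reach order one. Each such block is a bounded analytic function of the input and is specified by polylogarithmically many bits. There are $Mr^2$ blocks in every dimension. The proof shows that training can force only a limited number of further cuts.

**Area law.—** *Let $\Omega\subset\mathcal Q$ be any nonempty set, possibly depending on $M$.*

*(a) If $\mathcal C(\Omega)/h^5\to\infty$, then $\Omega$ contains $n\ge c\,\mathcal C(\Omega)/h^5$ inputs that obey the scalar law.*

*(b) If $n/[\mathcal C(\Omega)h^{2D+12}]\to\infty$, then no choice of $n$ inputs in $\Omega$ obeys it. For random labels and every $T>0$,*

$$
\liminf_{M\to\infty}\mathbb E\epsilon_T\ge\tfrac14e^{-3T}(1-e^{-T}). \tag{10}
$$

When $\mathcal C(\Omega)\asymp M$, part (b) also follows from counting parameters. For smaller content, it applies to circuits that are heavily overparametrized.

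**Training times.—** Put $\Lambda=h^{D+7}$. *For random labels, with probability tending to one, $L\ge\frac18-o(1)$ throughout*

$$
\tau\le n/\Lambda^2,\qquad\text{if }\operatorname{diam}\mathcal X\le r\text{ and }n\ge(1+Mr^2)\Lambda, \tag{11}
$$

$$
\tau\le n^2/(M\Lambda^3),\qquad\text{if }D=1\text{ and }\Lambda\sqrt M\le n\le M. \tag{12}
$$

The value $1/8$ is the loss of the zero function. In the model of Ref. [9], Eq. (12) gives a physical waiting time of at least $n^3/M^2$ up to logarithms. The universal speed limit proved there is of order $1/M$.

For $D\ge2$, the slowdown is abrupt. A planar square grid of side $r\le1/2$ at the center of $\mathcal Q$ is learned to any fixed accuracy in bounded rescaled time when $n\le Mr^2/h^5$. Increasing $n$ to $(1+Mr^2)\Lambda$ raises the time for random labels to at least $n/\Lambda^2$.

**A square and a cube.—** Take $D=3$, a large integer $k$, and

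$$
M=k^{20},\qquad n=k^6,\qquad \delta=\sqrt{k/M}. \tag{13}
$$

At the center of $\mathcal Q$, place either a $k^3\times k^3$ square lattice or a $k^2\times k^2\times k^2$ cubic lattice, each of spacing $\delta$. Both satisfy the numerical condition $n^{3/2}\log n\ll\sqrt M$ of the one-dimensional theorem. For both, $4\mathbb EK(0)/M$ is within $2k^6e^{-k/7}$ of the identity in operator norm. The square obeys the scalar law. The cube, given random labels, does asymptotically no better than the zero function until $\tau=n/h^{20}$.

## Discussion and outlook

The two parts of the closure in Ref. [9] have different origins. Away from the corners, the diagonal relation holds for all data while $t\ll M$. Decoupling is collective, and locality of the mean kernel does not imply it. Its range is set by the inverse-square tail of the squared couplings, which makes two the critical dimension.

The obstruction also yields generalization. For independent samples from any distribution on $\Omega\times[-1,1]$, the symmetrization and contraction inequalities [16] bound the expected gap between training and test loss by $n^{-1/2}$ plus eight times the right side of Eq. (9), evaluated at $\Omega$. In regime (b), this gap vanishes on every fixed rescaled-time window.

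The powers of $\log M$ are not optimized, and the transition inside the logarithmic window remains undetermined. We also do not prove that gradient flow attains the times in Eqs. (11) and (12). Growing input dimension and circuits with several qubits are further open cases.

## End Matter

*Frame representation.—* We use the frames of Ref. [9]. Write $U(\theta_a,\phi)=g_a\mathbb 1+ic_a\cdot\sigma$, so that $\|c_a\|^2=1-g_a^2$. Let $\mathcal R(U)\in SO(3)$ be the Bloch rotation of $U$. The axis $n_{aj}$ is the image of $e_z$ under the rotation of all gates to the left of $e^{i\phi_jZ}$, and $\partial_{\phi_j}g_a=-n_{aj}\cdot c_a$. Define $N:\mathbb R^M\to(\mathbb R^3)^n$ by $(Nx)_a=\sum_jx_jn_{aj}$. Gradient flow then gives

$$
g_a'=-\frac3M\,c_a\cdot(NN^{\mathsf T}u)_a,\qquad u_b=(g_b-f_b)c_b. \tag{14}
$$

The displacement $\Delta=\phi-\phi(0)$ satisfies

$$
\|\Delta\|^2\le t\int_0^t\|\dot\phi\|^2\,dt'\le tL(0)\le2t=6n\tau/M. \tag{15}
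$$

*Interaction picture.—* Let $R_{aj}$ be the same prefix rotation at initialization. Put $v_{aj}=R_{aj}e_z$ and $m_{aj}=R_{aj}e_x$, except that $m_{a0}=0$. Moving every perturbation to the left end of the circuit gives, for $\zeta\in\mathbb C^D$,

$$
U(\theta_a+\zeta,\phi(0)+\Delta)=\Big[\prod_{j=0}^dP_{aj}(\zeta)\Big]U(\theta_a,\phi(0)),\qquad P_{aj}(\zeta)=e^{i\zeta^{[j]}m_{aj}\cdot\sigma}e^{i\Delta_jv_{aj}\cdot\sigma}. \tag{16}
$$

Write $P_{a,I}$ for the ordered product over an interval $I$. The same identity for prefixes gives

$$
n_{aj}=Q_{aj}v_{aj},\qquad Q_{aj}=\mathcal R\big(P_{a,[0,j)}(0)\big),\qquad \|Q_{aj'}-Q_{aj}\|\le2\|P_{a,[j,j')}(0)-\mathbb 1\|. \tag{17}
$$

*Mean kernel.—* By Sec. S1.B of Ref. [9], $\mathbb EK_{ab}(0)$ is $M/2$ times the upper-left entry of a product of two-copy transfer matrices. A layer with angles $\alpha,\alpha'$ contributes the matrix with eigenvalues $\cos(\alpha\mp\alpha')$ and eigenvectors $(1,\pm1)/\sqrt2$. These eigenvectors are common to all layers, which gives Eq. (3).

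---

# Supplemental Material

## Conventions

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. Let $\mathcal F_j$ be generated by the initial phases $\phi_0,\dots,\phi_j$.

We pad the circuit to length $2^{h-1}<2M$ with trivial layers, for which $v_{aj}=m_{aj}=0$ and $\Delta_j=0$. For an interval $I$, the number $|I|$ counts only genuine layers. Let $\mathcal D_l$, $0\le l<h$, be the dyadic intervals of length $2^l$, and let $I^-,I^+$ be the left and right halves of $I$. Sums over $J\subseteq I$ run over dyadic intervals. For $x\in\mathbb R^M$, set

$$
Y_a^x(I)=\sum_{j\in I}x_jv_{aj}.
$$

## S1. Joint isotropy of the initial frames

Let $S(I)$ be the $3n\times3n$ matrix with blocks $\sum_{j\in I}v_{aj}v_{bj}^{\mathsf T}$.

**Frame lemma.—** *Suppose $V\le M^2$ and $\xi\ge hV$. With probability at least $1-M^{-2}$, every interval obeys*

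$$
\big\|S(I)-\tfrac13|I|\,\mathbb 1\big\|\le C\big(\sqrt{|I|\xi}+\xi\big). \tag{S1}
$$

Since $S(I)$ is the Gram matrix of the map $x\mapsto(Y_a^x(I))_a$, the same event gives

$$
\sum_a\sum_{I\in\mathcal D_l}\|Y_a^x(I)\|^2\le C(2^l+\xi)\|x\|^2\qquad\text{for all }x\text{ and }l. \tag{S2}
$$

The proof combines the pair transfer matrix of Ref. [9] with Gordin's martingale decomposition [17]. The variance is bounded in terms of the frame itself, as in Rudelson's argument [18].

### S1.A. Contraction of a pair

Let $O_j=\mathcal R(e^{i\phi_jZ})$ and $W_{aj}=\mathcal R(e^{i\theta_a^{[j]}X})$, so that $R_{a,j+1}=R_{aj}O_jW_{a,j+1}$. This also defines $R_{a,d+1}$. The average $\Pi A=\mathbb E[O_jAO_j^{\mathsf T}]$ is an orthogonal projection on real $3\times3$ matrices.

For a fixed pair $a,b$, put $\mathcal T_jA=\Pi(W_{aj}AW_{bj}^{\mathsf T})$. This map preserves the span of $E_0=e_ze_z^{\mathsf T}$ and $E_1=(\mathbb 1-E_0)/\sqrt2$. With $\alpha=\theta_a^{[j]}$ and $\alpha'=\theta_b^{[j]}$, its matrix on this span is

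$$
\mathcal T_j=\begin{pmatrix}\cos2\alpha\cos2\alpha'&\sin2\alpha\sin2\alpha'/\sqrt2\\ \sin2\alpha\sin2\alpha'/\sqrt2&(1+\cos2\alpha\cos2\alpha')/2\end{pmatrix}=\mathbb 1-\gamma\,p_+p_+^{\mathsf T}-\gamma'\,p_-p_-^{\mathsf T}.
$$

Here $p_\pm=(1,\pm1/\sqrt2)^{\mathsf T}$ and $\gamma=\sin^2(\alpha-\alpha')\le\gamma'=\sin^2(\alpha+\alpha')\le1$. Since $p_+p_+^{\mathsf T}+p_-p_-^{\mathsf T}=\operatorname{diag}(2,1)$,

$$
\mathbb 1-\mathcal T_j\succeq\gamma\mathbb 1,\qquad \mathbb 1+\mathcal T_j\succeq(1-\gamma)\big[\operatorname{diag}(0,1)+p_+p_+^{\mathsf T}\big]\succeq\tfrac12(1-\gamma)\mathbb 1.
$$

Hence $\|\mathcal T_j\|\le1-\frac18\sin^22(\alpha-\alpha')$. Any $D$ consecutive factors therefore have a product of norm at most $1-|\theta_a-\theta_b|^2/5$.

For $a=b$, the matrix $E_0-\mathbb 1/3$ is an eigenvector with eigenvalue $1-\frac32\sin^22\alpha$, of modulus at most $1-\frac12\sin^22\alpha$. On this line, $D$ consecutive factors contract by at least the factor $1-|\theta_a|^2/5$.

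### S1.B. Martingale decomposition

Fix $E\in\{E_0,\mathbb 1\}$, and let $S^E(I)$ have blocks $\sum_{j\in I}R_{aj}ER_{bj}^{\mathsf T}$. Thus $S^{E_0}=S$, and we write $\widehat S=S^{\mathbb 1}$. Define

$$
E^{ab}=E-\tfrac13\delta_{ab}(\operatorname{tr}E)\mathbb 1,\qquad G_j^{ab}=\sum_{k\ge0}\mathcal T_{j+1}\cdots\mathcal T_{j+k}E^{ab}.
$$

These matrices are deterministic and $D$-periodic in $j$, and they satisfy $G_j^{ab}=E^{ab}+\mathcal T_{j+1}G_{j+1}^{ab}$. By Sec. S1.A, $\sum_b\|G_j^{ab}\|_{\rm F}\le CV$ for each $a$. The symmetric block matrix $G_j$ therefore has norm at most $CV$.

Let $\mathsf R_j,\mathsf W_j,\mathsf O_j$ be block diagonal with blocks $R_{aj},W_{aj},O_j$, and let $\Pi$ act blockwise. Set

$$
\Phi_j=\mathsf R_jG_j\mathsf R_j^{\mathsf T},\qquad H_j=(1-\Pi)\big(\mathsf W_{j+1}G_{j+1}\mathsf W_{j+1}^{\mathsf T}\big),\qquad \Xi_j=\mathsf R_j\mathsf O_jH_j\mathsf O_j^{\mathsf T}\mathsf R_j^{\mathsf T}.
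$$

The recursion for $G_j$ says that $\Phi_j-\Phi_{j+1}+\Xi_j$ has blocks $R_{aj}E^{ab}R_{bj}^{\mathsf T}$. For an interval $I=[j_1,j_2)$ of genuine layers, it follows that

$$
S^E(I)-\tfrac13(\operatorname{tr}E)|I|\,\mathbb 1=\Phi_{j_1}-\Phi_{j_2}+\sum_{j\in I}\Xi_j. \tag{S3}
$$

Since $\mathsf R_j$ is $\mathcal F_{j-1}$-measurable and $\Pi H_j=0$, the $\Xi_j$ are martingale differences. Both $\|\Phi_j\|$ and $\|\Xi_j\|$ are at most $CV$.

### S1.C. Closing the variance

Pythagoras' theorem gives $\|H_j^{ab}\|_{\rm F}^2=\|G_{j+1}^{ab}\|_{\rm F}^2-\|G_j^{ab}-E^{ab}\|_{\rm F}^2$. The quadratic terms cancel over one period, so

$$
\sum_{j=1}^D\sum_b\|H_j^{ab}\|_{\rm F}^2\le2\sum_{j=1}^D\sum_b\langle G_j^{ab},E^{ab}\rangle_{\rm F}\le CV.
$$

Thus $\mathsf A=\sum_{j=1}^D\Pi(H_j^2)$ is positive semidefinite, its diagonal blocks have trace at most $CV$, and $\mathbb E[\Xi_j^2\mid\mathcal F_{j-1}]\preceq\mathsf R_j\mathsf A\mathsf R_j^{\mathsf T}$.

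For $z,p\in(\mathbb R^3)^n$, split each $p_a$ into its three components. Cauchy–Schwarz gives

$$
\sum_{j\in I}(z^{\mathsf T}\mathsf R_jp)^2\le3\sum_{\mu=1}^3\sum_{j\in I}\Big\|\sum_aR_{aj}^{\mathsf T}p_{a\mu}z_a\Big\|^2\le3\|\widehat S(I)\|\sum_a\|p_a\|^2\|z_a\|^2.
$$

Writing $\mathsf A$ as a sum of matrices $pp^{\mathsf T}$, we conclude that

$$
\Big\|\sum_{j\in I}\mathbb E[\Xi_j^2\mid\mathcal F_{j-1}]\Big\|\le CV\|\widehat S(I)\|. \tag{S4}
$$

The matrix Freedman inequality [19] states that symmetric martingale differences of dimension $3n$ and norm at most $b$ satisfy

$$
\mathbb P\Big(\Big\|\sum_j\Xi_j\Big\|\ge s,\ \Big\|\sum_j\mathbb E[\Xi_j^2\mid\mathcal F_{j-1}]\Big\|\le v\Big)\le6n\exp\Big[-\frac{s^2/2}{v+bs/3}\Big].
$$

Apply it with $b=CV$, $v=CVk$, and $s=C'(\sqrt{k\xi}+\xi)$, for every integer $1\le k\le nM$, every interval, and both choices of $E$. Since $n\le V\le M^2$, a large $C'$ makes the total failure probability at most $M^{-2}$.

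For nonempty $I$, we have $1\le\|\widehat S(I)\|\le nM$, so we may take $k=\lceil\|\widehat S(I)\|\rceil$. Equations (S3) and (S4) then give

$$
\big\|S^E(I)-\tfrac13(\operatorname{tr}E)|I|\,\mathbb 1\big\|\le C\Big(\sqrt{\xi\|\widehat S(I)\|}+\xi\Big).
$$

The choice $E=\mathbb 1$ yields $\|\widehat S(I)\|\le C(|I|+\xi)$. Substituting this bound for $E=E_0$ proves Eq. (S1). ∎

## S2. Ordered products on the dyadic tree

We need two deterministic estimates, in the spirit of dyadic arguments for rough paths [20]. Given weights $\omega(J)\ge0$, put $\Sigma(I)=\sum_{J\subseteq I}\omega(J)$. Let $P_I$ be the ordered product of matrices $P_j$ over a dyadic interval $I$.

**Unitary products.—** *If $P_j=e^{ia_j\cdot\sigma}$ with $a_j\in\mathbb R^3$, and $\omega(J)=\|\sum_{j\in J}a_j\|^2$, then*

$$
\|P_I-\mathbb 1\|\le2\sqrt{\Sigma(I)}. \tag{S5}
$$

Anti-Hermitian matrices satisfy $\|e^Ae^B-e^{A+B}\|\le\frac12\|[A,B]\|\le\frac12(\|A\|^2+\|B\|^2)$. Merging halves from the leaves upward and using unitarity gives $\|P_I-\exp(i\sum_{j\in I}a_j\cdot\sigma)\|\le\Sigma(I)/2$. This distance is also at most $2$, hence at most $\sqrt{\Sigma(I)}$. The exponential is within $\sqrt{\omega(I)}$ of $\mathbb 1$. ∎

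**Complex products.—** *Suppose that matrices $A_j$ satisfy, for all $J\subseteq I$ and $j\in I$,*

$$
\Big\|\sum_{j\in J}A_j\Big\|^2\le(D+1)\omega(J),\qquad\|P_j-\mathbb 1-A_j\|\le2\omega(\{j\}),\qquad\Sigma(I)\le\frac1{(D+4)^2h}. \tag{S6}
$$

*Then $\|P_I\|\le2$.*

Put $\varrho(J)=\|P_J-\mathbb 1\|$. Iterating the identity

$$
P_J-\mathbb 1=(P_{J^-}-\mathbb 1)+(P_{J^+}-\mathbb 1)+(P_{J^-}-\mathbb 1)(P_{J^+}-\mathbb 1)
$$

down to the leaves gives

$$
\varrho(J)\le\sqrt{(D+1)\omega(J)}+2\Sigma(J)+\tfrac12\sum_{J'\subsetneq J}\varrho(J')^2.
$$

We claim that $\varrho(J)\le\sqrt{(D+1)\omega(J)}+(D+4)\Sigma(J)$. Assume this for all proper subintervals of $J$. On each level, $\sum_{J'}\Sigma(J')^2\le\Sigma(J)^2$. The last term above is therefore at most

$$
(D+1)\Sigma(J)+(D+4)^2h\,\Sigma(J)^2\le(D+2)\Sigma(J).
$$

This proves the claim, and Eq. (S6) then gives $\varrho(I)\le1$. ∎

## S3. Decoupling theorem

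Set $\xi=\lambda M/h^2$ and work on the event that the frame lemma holds for every class. This event does not depend on the labels. On it, Eq. (S2) holds for the whole input set with $C$ replaced by $C\kappa$.

Since $1/M\le\lambda\le1$, we can choose a power of two $\ell$ with $\lambda^{1/3}M/2<\ell\le\lambda^{1/3}M$. A *block* is a dyadic interval of length $\ell$ containing a genuine layer. There are at most $2M/\ell$ blocks. Fix $\tau\le T$.

### S3.A. Proof, step 1: rigid rotations on blocks

Define $\widetilde N$ like $N$, but replace $n_{aj}=Q_{aj}v_{aj}$ by $Q_{a,\min B}v_{aj}$ when $j$ lies in the block $B$. Then $\widetilde N\widetilde N^{\mathsf T}=\sum_B\mathsf Q_BS(B)\mathsf Q_B^{\mathsf T}$, with each $\mathsf Q_B$ orthogonal and block diagonal.

By Eq. (S1), the principal submatrix of any one class differs from $(M/3)\mathbb 1$ by at most

$$
C(M/\ell)\big(\sqrt{\ell\xi}+\xi\big)\le C\lambda^{1/3}M.
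$$

Summing over classes also gives $\|\widetilde N\|^2\le C\kappa M$.

Let $z,u\in(\mathbb R^3)^n$ have all blocks of norm at most $2$. Their parts outside the first class have norm at most $2\sqrt{\eta n}$. Hence

$$
\big|z^{\mathsf T}\big(\widetilde N\widetilde N^{\mathsf T}-\tfrac M3\mathbb 1\big)u\big|\le CnM\big(\lambda^{1/3}+\kappa\eta^{1/2}\big). \tag{S7}
$$

### S3.B. Proof, step 2: deformation within blocks

Put $F=N-\widetilde N$. Telescoping $Q_{aj}-Q_{a,\min B}$ along the dyadic ancestors of $j$ gives

$$
(Fx)_a=\sum_{2^l<\ell}\ \sum_{I\in\mathcal D_{l+1}}\big(Q_{a,\min I^+}-Q_{a,\min I^-}\big)Y_a^x(I^+).
$$

Let $\Sigma_a(I)=\sum_{J\subseteq I}\|Y_a^\Delta(J)\|^2$. By Eqs. (17) and (S5), the difference of rotations has norm at most $4\sqrt{\Sigma_a(I^-)}$. Summing Eq. (S2) over the levels up to $l$ gives

$$
\sum_a\sum_{J\in\mathcal D_l}\Sigma_a(J)\le C\kappa(2^l+h\xi)\|\Delta\|^2.
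$$

Apply Cauchy–Schwarz in $(a,I)$ on each level, use Eq. (S2) for $x$, and then use Eq. (15):

$$
\sum_a\|(Fx)_a\|\le C\kappa(\ell+h^2\xi)\|\Delta\|\|x\|\le C_T\kappa\lambda^{1/3}\sqrt{nM}\,\|x\|. \tag{S8}
$$

By duality, $\|F^{\mathsf T}z\|$ and $\|F^{\mathsf T}u\|$ are at most $C_T\kappa\lambda^{1/3}\sqrt{nM}$. The norms $\|\widetilde N^{\mathsf T}z\|$ and $\|\widetilde N^{\mathsf T}u\|$ are at most $C\sqrt{\kappa nM}$. Expanding $N=\widetilde N+F$ and using Eq. (S7), we obtain

$$
\big|z^{\mathsf T}\big(NN^{\mathsf T}-\tfrac M3\mathbb 1\big)u\big|\le C_T\,nM\,\kappa^2\big(\lambda^{1/3}+\eta^{1/2}\big). \tag{S9}
$$

### S3.C. Proof, step 3: conclusion

Write Eq. (14) as $g_a'=-(1-g_a^2)(g_a-f_a)+\rho_a$. Taking $z_a=\pm c_a$ with suitable signs in Eq. (S9) gives

$$
\frac1n\sum_a|\rho_a|\le C_T\kappa^2\big(\lambda^{1/3}+\eta^{1/2}\big).
$$

The scalar vector field is $4$-Lipschitz on $[-1,1]$. Grönwall's inequality therefore gives $|g_a-\bar g_a|\le e^{4T}\int_0^T|\rho_a|\,d\tau$ on $[0,T]$. Since also $|g_a-\bar g_a|\le2$, Eq. (7) follows. If its right side tends to zero, then so does $\kappa M^{-2}$, because $\lambda\ge1/M$.

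For later times, let $\bar r(T)^2=n^{-1}\sum_a(\bar g_a(T)-f_a)^2$. Both losses are nonincreasing, so

$$
\sqrt{2L(T)}\le\epsilon_T+\bar r(T),\qquad\epsilon_\infty\le\epsilon_T+2\bar r(T).
$$

For $|\bar g(0)|<1$, the residual $|\bar g(T)-f|$ decreases to zero. By Dini's theorem, it does so uniformly for $f\in[-1,1]$ and $\bar g(0)$ in a compact subset of $(-1,1)$.

Moreover, $g_a(0)=\operatorname{Re}(e^{i\phi_0}\chi)$ with $|\chi|\le1$ and $\chi$ independent of $\phi_0$. Thus $|g_a(0)|$ is stochastically dominated by $|\cos\phi_0|$. It follows that $\mathbb E\bar r(T)^2\to0$ as $T\to\infty$, uniformly in the depth and the data. This proves the remaining limits. The first statement of the theorem is the case $\kappa=1$, $\eta=0$. ∎

## S4. Covering and packing

The following constructions are discrete versions of net measures and Frostman's lemma [21]. Dyadic cubes in $\mathcal Q$ are half-open and have sides $(\pi/2)2^{-k}$, $k\ge0$. A periodic ball of radius at most $s$ meets at most $3^D$ such cubes of side $s$.

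For $1\le q\le M$, let $r_q$ be the smallest dyadic side that is at least $\sqrt{q/M}$, so that $q\le Mr_q^2\le4q$. Call a finite set *$q$-thin* if each dyadic cube of side $s\ge r_q$ contains at most $(s/r_q)^2$ of its points.

*Potential.—* Suppose that a $q$-thin set has mutual distances at least $r_q$ and distance at least $r_q/2$ from $0$. Around any of its points, each dyadic shell $s/2<|\cdot|\le s$ contributes at most $4\cdot3^D/r_q^2$ to the potential. There are at most $Ch$ shells, so

$$
V\le ChM/q. \tag{S10}
$$

*Covering.—* Cover $\mathcal X$ by disjoint dyadic cubes of sides $s_1,\dots,s_p\ge r_q$, with $\sum_is_i^2$ minimal. Any set of diameter $r$ is covered by at most $3^D$ admissible cubes of side at most $2\max(r,r_q)$. Therefore

$$
pq\le M\sum_is_i^2\le C\,\mathcal C_q(\mathcal X). \tag{S11}
$$

The centers are $q$-thin. Indeed, a dyadic cube of side $s\ge r_q$ that lies inside a covering cube contains at most one center. Otherwise it contains every covering cube that meets it, and minimality bounds the sum of their squared sides by $s^2$. Centers of disjoint dyadic cubes also satisfy both distance conditions, so they obey Eq. (S10).

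*Packing.—* Take $q=h^5$ and a maximal $q$-thin subset $\mathcal X_0\subset\Omega$. Every point of $\Omega$ lies in a dyadic cube whose quota is attained. The maximal such cubes are disjoint and cover $\Omega$, and their squared sides sum to $r_q^2|\mathcal X_0|$. Hence

$$
\mathcal C(\Omega)\le2Mr_q^2|\mathcal X_0|\le8h^5|\mathcal X_0|.
$$

Color the cubes of side $r_q$ by the parities of their coordinates, and keep the points of the most frequent color. These points are more than $r_q$ apart, so at most one lies within $r_q/2$ of $0$. Discard it.

At least $2^{-D-3}\mathcal C(\Omega)/h^5-1$ points remain, and Eq. (S10) gives $Vh^3/M\le C/h$. The decoupling theorem now proves part (a) of the area law. ∎

## S5. Obstruction theorem

We use the standard maximal inequality for sums of random signs: every finite set $\mathcal G\subset[-2,2]^n$ satisfies

$$
\mathbb E\max_{z\in\mathcal G}\Big|\frac1n\sum_ay_az_a\Big|\le\sqrt{\frac{8\log(2|\mathcal G|)}n}. \tag{S12}
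$$

If $q>M$, round every phase modulo $2\pi$ to precision $M^{-2}$. This changes the outputs by at most $1/M$ and leaves at most $e^{CMh}$ possibilities. Since $\mathcal C_q\ge q>M$, Eq. (9) follows.

Assume now that $q\le M$. Take the minimal cover of Sec. S4, and let the index $i$ refer to its centers. By Eq. (S10), the frame lemma applies to the centers with $\xi=Ch^2M/q$. Its failure event contributes at most $M^{-2}$ to Eq. (9), so we work on the complement.

### S5.A. Proof, step 1: analytic pieces

Expand around center $i$ by Eq. (16). Define

$$
\Gamma_i^\mu(I)=\sum_{j\in I,\ [j]=\mu}m_{ij},\qquad\omega_i(I)=\|Y_i^\Delta(I)\|^2+s_i^2\sum_{\mu=1}^D\|\Gamma_i^\mu(I)\|^2.
$$

Call $I$ *light* for $i$ if $\sum_{J\subseteq I}\omega_i(J)\le[(D+4)^2h]^{-1}$, and *heavy* otherwise.

Let $I$ be light, let $\zeta\in\mathbb C^D$ have $\max_\mu|\zeta^\mu|\le s_i$, and let $A_j$ be the sum of the two exponents in $P_{ij}(\zeta)$. The first condition of Eq. (S6) follows from Cauchy–Schwarz. For the second, put $b=|\Delta_j|+s_i\|m_{ij}\|$. Then $b^2\le2\omega_i(\{j\})\le1$, and the Taylor remainder is at most $e^b-1-b\le b^2$.

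Hence $\|P_{i,I}(\zeta)\|\le2$ on this polydisc. A single layer, light or heavy, has norm at most $e^{\pi/2}<5$ there, because $\Delta_j$ is real.

### S5.B. Proof, step 2: counting the pieces

We subdivide adaptively, as in Ref. [22]. Let $\ell$ be the largest power of two not exceeding $M/q$. For each center, begin with the at most $3q$ dyadic intervals of length $\ell$ that cover the circuit. Halve heavy intervals until every piece is light or a single layer.

Each halving adds one piece. On each level, the number of heavy intervals is at most $Ch$ times the total weight of the intervals of length at most $\ell$. The number $\nu$ of pieces, summed over all centers, therefore satisfies

$$
\nu\le3pq+Ch^2\sum_i\sum_{2^l\le\ell}\sum_{I\in\mathcal D_l}\omega_i(I). \tag{S13}
$$

By Eq. (S2), the terms containing $\Delta$ sum to at most $C(\ell+h\xi)\beta/M\le Ch^3\beta/q$. This step uses the minimality of the cover, which makes the centers thin and forces them to share one displacement budget.

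The other terms sum to a quantity $\Theta$ that does not depend on $\Delta$. For $1\le j\le d$, the unit vector $m_{ij}=R_{i,j-1}O_{j-1}e_x$ is $\mathcal F_{j-1}$-measurable and has mean zero given $\mathcal F_{j-2}$. These vectors are thus orthogonal in $L^2$, so $\mathbb E\sum_\mu\|\Gamma_i^\mu(I)\|^2\le|I|$ and $\mathbb E\Theta\le hM\sum_is_i^2$.

Together with Eq. (S11), this gives a random number $\nu_*$, depending only on $\phi(0)$, such that

$$
\nu\le\nu_*\ \text{ whenever }M\|\Delta\|^2\le\beta,\qquad\mathbb E\nu_*\le Ch^5\big[\mathcal C_q(\mathcal X)+\beta/q\big]. \tag{S14}
$$

### S5.C. Proof, step 3: conclusion

After rescaling $\zeta$ by $s_i$, every piece is an entire $2\times2$ matrix function bounded by $5$ on the unit polydisc. Its Taylor coefficients have norm at most $5$. Truncate at degree $Ch$ in each variable and round the coefficients to precision $M^{-C}$. This classical construction [23] gives a fixed dictionary of at most $\exp(Ch^{D+1})$ functions that approximates every piece within $M^{-3}$ on $[-\frac12,\frac12]^D$.

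At real inputs the pieces are unitary, and each center has at most $2M$ of them. Replacing them by dictionary elements changes each output by at most $(1+M^{-3})^{2M}-1\le1/M$.

Given $\phi(0)$, all approximate outputs are determined by an ordered list of at most $\nu_*$ dictionary elements, with marks separating the centers. There are at most $\exp(C\nu_*h^{D+1})$ such lists. Apply Eq. (S12) conditionally on $\phi(0)$, and then use Jensen's inequality and Eq. (S14). This proves Eq. (9). ∎

## S6. Consequences and examples

*Area law, part (b).—* In Eq. (9), take $\beta=6nT$ and $q=\sqrt{n/\mathcal C(\Omega)}$. Since $\mathcal C_q(\mathcal X)\le q\,\mathcal C(\Omega)$, we obtain $\mathbb E|n^{-1}\sum_ay_ag_a(T)|\to0$.

The scalar flow, in contrast, correlates with the labels. Let $\bar g^\pm$ be its solutions from $g_0\in(-1,1)$ with labels $\pm\frac12$, and put $\psi_\pm=\operatorname{artanh}\bar g^\pm$. Then $\psi_\pm'=\pm\frac12-\tanh\psi_\pm$. Hence $\psi_+(T)-\psi_-(T)\ge1-e^{-T}$, and each $\psi_\pm$ moves by at most $3T/2$. Since $\log\operatorname{sech}^2$ is $2$-Lipschitz,

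$$
\bar g^+(T)-\bar g^-(T)\ge e^{-3T}(1-e^{-T})(1-g_0^2).
$$

By Sec. S3.C, $\mathbb Eg_a(0)^2\le\frac12$. Therefore $\mathbb E[y_a\bar g_a(T)]\ge\frac14e^{-3T}(1-e^{-T})$, which proves Eq. (10). Some deterministic labeling attains at least the average error. As $\epsilon_T\le2$, it does not tend to zero in probability for that labeling. ∎

*Training times.—* For random labels, $L\ge\frac18-\frac1{2n}\sum_ay_ag_a$. Suppose that $q\ge1$, $\mathcal C_q(\mathcal X)\le Cn/\Lambda$, and $T=q/\Lambda$. The right side of Eq. (9) with $\beta=6nT$ is then $O(h^{-1/2})$. Markov's inequality gives $L\ge\frac18-o(1)$ on $[0,T]$ with probability tending to one.

For Eq. (11), use $\mathcal C_q\le q+Mr^2$ and $q=n/\Lambda$. For Eq. (12), take $q=n^2/(M\Lambda^2)\in[1,M]$ and divide $[0,\pi/2)$ into $\lceil\sqrt{M/q}\rceil$ equal intervals, so that $\mathcal C_q\le C\sqrt{qM}$. ∎

*Content of cubes.—* The upper bounds in Eq. (6) use a single set when $D'\ge2$, and intervals of length $M^{-1/2}$ when $D'=1$. For the lower bounds, a set of diameter $r_i$ projects to measure at most $2r_i$ on each axis. A cover must therefore have $\sum_i4r_i^2\ge r^2$ when $D'\ge2$. When $D'=1$, it must have $\sum_i2r_i\ge r$, and $1+Mr_i^2\ge2\sqrt M\,r_i$. ∎

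*Square and cube.—* A planar lattice of spacing $\delta$ has at most $8j$ points at distance $j\delta$ from a given point. A centered square grid of side at most $1/2$ with $n\le M$ points thus has $V\le Ch/\delta^2$. This proves the claim about square grids after Eq. (12), and gives $Vh^3/M\le Ch^4/k\to0$ for the square of Eq. (13).

The cube has $M(\operatorname{diam}\mathcal X)^2\le k^5=n/k$, so both part (b) and Eq. (11) apply. For either lattice, the second product in Eq. (3) has modulus at most $2^{-d}$. For $a\ne b$, the first is at most $(\cos\delta)^{\lfloor d/3\rfloor}\le e^{-k/7}$. Row sums give the stated operator bound. ∎

*Independent uniform inputs.—* Let $n\le M^{\min(D,2)/2}/h^{17}$, and define $r$ by $nr^D=h^{-6}$. Join two inputs when their distance is at most $r$. Three bad events have vanishing probability:

- More than $h^{-5}n$ inputs have a neighbor, with probability at most $C/h$ by Markov's inequality.
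- Some input has at least $h$ neighbors, with probability at most $n(Ch^{-6})^h$.
- Some input lies within $r$ of $0$, with probability at most $Ch^{-6}$.

Outside these events, greedy coloring gives at most $h$ classes, each $r$-separated, with all isolated inputs in the first. A ball of radius $s\ge r$ contains at most $C(s/r)^D$ points of one class. Summing over dyadic shells bounds its potential by $Chr^{-\max(D,2)}\le CMh^{-10}$. We may therefore take $\kappa\le h$, $\lambda=Ch^{-7}$, and $\eta=h^{-5}$, for which the right side of Eq. (7) tends to zero. ∎

*Diagonal closure.—* Fix the input $\theta$ and drop its index. The single-input contraction of Sec. S1.A gives

$$
\big|\mathbb E\langle v_jv_j^{\mathsf T}-\tfrac13\mathbb 1,\ v_{j'}v_{j'}^{\mathsf T}-\tfrac13\mathbb 1\rangle_{\rm F}\big|\le\big(1-|\theta|^2/5\big)^{\lfloor|j-j'|/D\rfloor}.
$$

Hence $\mathbb E\|S(B)-\frac13|B|\mathbb 1\|\le C\sqrt{|B|}/|\theta|$ for every interval $B$.

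Divide the layers into intervals of length $\ell=\lceil(M/t_*)^{1/3}\rceil$, the last possibly shorter. By Eq. (17), $Q_j$ varies by at most $2\sum_{j\in B}|\Delta_j|$ within $B$. Therefore

$$
\Big\|\sum_jn_jn_j^{\mathsf T}-\frac M3\mathbb 1\Big\|\le\sum_B\Big\|S(B)-\frac{|B|}3\mathbb 1\Big\|+4\ell\sum_j|\Delta_j|.
$$

Equation (15) gives $\sum_j|\Delta_j|\le\sqrt{2Mt_*}$ for all $t\le t_*$. Since $K(\theta,\theta)=c^{\mathsf T}\big(\sum_jn_jn_j^{\mathsf T}\big)c$, the left side of Eq. (8) is at most $C/(|\theta|\sqrt\ell)+C\ell\sqrt{t_*/M}$. The choice of $\ell$ gives Eq. (8). ∎
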